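# A SELF-CONCORDANT MULTILEVEL BARRIER FOR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs whose index set is a box of fixed dimension and whose constraint has a known one-sided curvature bound in the index. The lower level problem may be nonconcave and degenerate. For constraints that are linear or convex quadratic in the decision variable, we construct an explicit self-concordant function that is a barrier for the feasible region. Its main term is comparable to the least number of indices that certify feasibility of the current point when the curvature bound is relaxed by a factor of two. Let $N_\epsilon$ be the least such number over all $\epsilon$-optimal points, and let $\vartheta$ be the barrier parameter of the finite constraints. For a linear objective and a given Slater point, we obtain a path-following method that has only feasible iterates and solves no lower level problem. Up to logarithmic factors and terms determined by the starting point, it takes $O(\sqrt{N_\epsilon+\vartheta})$ Newton steps, each of which samples $O(N_\epsilon+\vartheta)$ indices. The constants depend only on the dimension of the index set. If the slack at an optimal solution grows quadratically away from finitely many indices, then $O(\log(1/\epsilon))$ Newton steps suffice. For general convex problems, a feasible exchange method halves the optimality gap at each iteration, with subproblems of size $O(N_\epsilon)$ plus a geometrically decaying initial term.

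**Key words.** semi-infinite programs, feasible method, self-concordance, interior-point method, adaptive discretization

**AMS subject classifications.** 90C34, 90C51, 90C60

## 1. Introduction.

We consider the semi-infinite program

$$
(P)\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in Y,
$$

where $X\subset\mathbb R^n$ is compact and convex with nonempty interior, $Y=[0,1]^m$, and $f$ and $g$ are continuous. We regard $m$ as fixed, while $n$ may be large. We assume that a number $\alpha>0$ is known such that

$$
y\mapsto g(x,y)+\tfrac{\alpha}{2}|y|^2\ \text{ is convex on }Y\text{ for every }x\in X. \tag{1.1}
$$

For smooth $g$, such a number can be obtained from interval bounds on $\nabla_y^2g$. Applications and classical methods are surveyed in [10].

Several methods produce feasible points of (P). They use interval bounds [3], convexification of the lower level problem [8], or restriction of the right-hand side [13, 20]. Our starting point is the method of Wang and Yuan [23] for $m=1$. It imposes the constraint at the nodes of a subdivision, with a margin $\alpha h^2/8$ on a subinterval of length $h$, and refines the subdivision adaptively. Wang and Yuan prove finite termination and observe experimentally that few nodes are needed. They leave open how to drop nodes without losing feasibility. For convex problems, the methods of [20] drop nodes, and convergence rates are proved in [16]. Both works call a routine that solves the lower level problem globally to a prescribed accuracy.

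Interior-point methods for semi-infinite programs were developed in [7, 18, 21]. Todd [21] found that the methods with the best complexity bounds for linear programming lack the invariance needed to pass to the semi-infinite limit. Tunçel and Todd [22] obtained iteration bounds in terms of smoothness for some subclasses. The method of [12] combines a logarithmic barrier with constraint generation. Integrals of barriers with stronger singularities are used in optimal control [1, 19] and, together with subdivision, in motion planning [24]. Self-concordant barriers are known for special families such as Chebyshev systems [6]. The universal barrier [15] always exists, but it is defined by an $n$-dimensional volume.

The difficulty is that neither obvious extension of the logarithmic barrier is satisfactory. The integral of $-\log(-g(x,y))$ over $Y$ can stay bounded at the boundary of the feasible region. The sum over a uniform grid needs of order $\epsilon^{-m/2}$ terms to guarantee accuracy $\epsilon$, even if only one index is active at the solution.

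In this paper, we turn the margins of [23] into a barrier. Every dyadic point $z\in Y$ receives a margin $\delta_z$ proportional to the squared mesh size at which it first appears. Its logarithmic term is switched off smoothly once its slack exceeds that margin:

$$
\Psi_p(x)=\frac1p\sum_z\log\left(1+\Big(\frac{\delta_z}{-g(x,z)}\Big)^{p}\right),\qquad p\ge4m.
$$

The corners of $Y$ are omitted from the sum, and their constraints are included in $X$. Let $N(x)$ be the least number of indices from which feasibility of $x$ follows under the curvature bound $2\alpha$ (Definition 2.1). Let $N_\epsilon$ be its minimum over the $\epsilon$-optimal points. Given a Slater point $x^S$, we prove the following results, with constants that depend only on $m$.

1. Suppose that each $g(\cdot,y)$ is linear or convex quadratic, and let $B$ be a $\vartheta$-self-concordant barrier for $X$ with minimum value zero. Then $B+\Psi_p$ is self-concordant with constant $O(p)$, and $1+\Psi_p(x)$ is comparable to $N(x)$ (Theorem 3.3). The usual global barrier parameter is replaced by the local bound $\vartheta+O(N(x))$.

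2. Suppose also that $f$ is linear, with range of length $\Delta$ on $X$. Put $\Lambda=N_\epsilon+\vartheta\log(\Delta/\epsilon)+B(x^S)$. After a centering phase, a feasible path-following method reaches accuracy $\epsilon$ in
$$O\Big(p\sqrt{\Lambda\log(p\Lambda\Delta/\epsilon)}\Big)$$
Newton steps, each sampling $O(\Lambda^{1+4m/p})$ indices (Theorem 3.6). Choosing $p$ adaptively gives $O(\Lambda)$ indices per step, at the price of a logarithmic factor in the number of steps (Corollary 3.7).

3. If $f$ and $g(\cdot,y)$ are merely convex, a feasible exchange method halves the optimality gap at each iteration. Its $k$th subproblems involve $O(N_\epsilon+5^{-k}N(x^S))$ indices (Theorem 4.1).

Thus, up to logarithmic factors and the cost of centering, the Newton method satisfies the bounds that the classical short-step method would have if a smallest safe discretization were supplied in advance. It does not know $N_\epsilon$, and it needs no reduction ansatz, strict complementarity, or uniqueness of the solution. We know of no earlier result of this kind.

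Section 2 determines the size of the smallest certificate. Section 3 constructs the barrier and analyzes the Newton method. Section 4 treats general convex problems and nonconvex problems, and section 5 concludes.

## 2. Preliminaries.

This section defines certificates of feasibility and shows that their least size can be read off from dyadic grids. Convexity in $x$ is used only in Corollary 2.6.

### 2.1. Motivation.

Let $F\subseteq X$ be the feasible region, $f^*$ the optimal value, and $\Delta=\max_Xf-\min_Xf$. We write $s(x,y)=s_x(y)=-g(x,y)$ for the slack. We are given $x^S\in\operatorname{int}X$ with $\sigma=\min_Ys_{x^S}>0$, and a tolerance $0<\epsilon\le\Delta/2$. The letter $C$ denotes positive constants that depend only on $m$ and may change from line to line.

A continuous function $r$ on $Y$ is *$\beta$-semiconcave* if $r-\frac\beta2|\cdot|^2$ is concave. Assumption (1.1) says that $s_x$ is $\alpha$-semiconcave for each $x\in X$.

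**DEFINITION 2.1.** *A finite set $Z\subset Y$ certifies $x\in F$ if every $2\alpha$-semiconcave function that agrees with $s_x$ in a neighborhood of $Z$ is nonnegative on $Y$. Let $N(x)$ be the least size of such a set, with $N(x)=\infty$ if there is none. Put*

$$N_\epsilon=\min\{N(x)\mid x\in F,\ f(x)\le f^*+\epsilon\}.$$

A certificate may place its indices anywhere and may use all local information about $s_x$ at them. For example, consider a subdivision as in [23] with parameters $\alpha_k\ge2\alpha$. By (2.2) below, its nodes certify every feasible point of its approximate problem. Hence, if that problem has value at most $f^*+\epsilon$, the subdivision has at least $N_\epsilon$ nodes.

Comparing an algorithm with the best certificate for each instance is an idea from Lipschitz global optimization [2, 9]. Leaving some room in the known constant also appears in [2]. We explain in section 4.3 why room is necessary here.

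### 2.2. Semiconcave functions and dyadic nodes.

We use three elementary properties of a $\beta$-semiconcave function $r$. First,

$$r(y+d)+r(y-d)\le2r(y)+\beta|d|^2\quad\text{if }y\pm d\in Y. \tag{2.1}$$

Second, let $Q\subseteq Y$ be a cube of side $h$ and dimension at most $m$, with center $y_Q$. The concave function $r-\frac\beta2|\cdot-y_Q|^2$ attains its minimum on $Q$ at a vertex. Therefore

$$r\ge0\text{ at the vertices of }Q\quad\Longrightarrow\quad r\ge-\beta mh^2/8\text{ on }Q. \tag{2.2}$$

Third, suppose that $r\ge0$ and $r(\bar y)=0$, where $\bar y$ lies in the relative interior of a face $\Gamma$ of $Y$. We allow $\Gamma=Y$. Then

$$r(y)\le\tfrac\beta2|y-\bar y|^2\quad\forall y\in\Gamma. \tag{2.3}$$

Indeed, the restriction of $r-\frac\beta2|\cdot-\bar y|^2$ to $\Gamma$ has a supergradient at $\bar y$, and $r\ge0$ forces it to be zero.

For $j\ge0$, put

$$G_j=Y\cap2^{-j}\mathbb Z^m,\qquad\delta_j=2m\alpha4^{-j}.$$

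The set $G_0$ consists of the corners of $Y$. The other points of $\bigcup_jG_j$ are called *nodes*. The *level* $\ell(z)$ of a node is the least $j$ with $z\in G_j$, and we write $\delta_z=\delta_{\ell(z)}$. For $m=1$, $\delta_j$ is sixteen times the margin used in [23] for a subinterval of length $2^{-j}$.

For an $\alpha$-semiconcave function $s\ge0$ and $\kappa>0$, define

$$
\begin{aligned}
Z_\kappa(s)&=\{z\text{ a node}\mid s(z)\le\kappa\delta_z\},\\
A_\kappa(s)&=\{(z,j)\mid j\ge1,\ z\in G_j\setminus G_0,\ s(z)\le\kappa\delta_j\}.
\end{aligned}
$$

Put $\nu_\kappa(s)=1+|A_\kappa(s)|$ and $\nu=\nu_1$. Then $|Z_\kappa|<\nu_\kappa$ whenever $\nu_\kappa$ is finite, which is the case if $s>0$ on $Y$. For $x\in F$, we write $\nu(x)$ for $\nu(s_x)$, and similarly for the other symbols.

**LEMMA 2.2.** *Let $s\ge0$ be $\alpha$-semiconcave. Then*

$$\nu\le3^m\nu_{5/8},\qquad\nu_{7/4}\le3^m\nu,\qquad\nu_\kappa\le3^m\kappa^{2m}\nu\quad(\kappa\ge1). \tag{2.4}$$

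*If $s>0$ and $\kappa\ge1$, then $A_\kappa$ and $Z_\kappa$ can be listed by evaluating $s$ at no more than $3^m\nu_\kappa$ points.*

*Proof.* Let $\kappa>0$ and $(z,j+1)\in A_\kappa$ with $j\ge1$. We claim that there is a pair $(z',j)\in A_{\kappa/2+1/8}$ with $|z-z'|_\infty\le2^{-j-1}$.

If $z\in G_j$, take $z'=z$. Otherwise, there is a vector $d$ with $|d|_\infty=2^{-j-1}$ and $z\pm d\in G_j$. The points $z\pm d$ differ by $2^{-j}\le1/2$ in some coordinate, so at least one of them is not a corner. By (2.1) and $s\ge0$, both satisfy

$$s(z\pm d)\le2\kappa\delta_{j+1}+\alpha m4^{-j-1}=(\kappa/2+1/8)\delta_j.$$

This proves the claim.

Each pair $(z',j)$ serves at most $3^m$ pairs $(z,j+1)$, and fewer than $3^m$ pairs have $j=1$. Hence $\nu_\kappa\le3^m\nu_{\kappa/2+1/8}$. This gives the first inequality in (2.4). It also gives $\nu_{7\kappa/4}\le3^m\nu_\kappa$ for $\kappa\ge1$. The other two inequalities follow by iteration, since $(7/4)^2>3$.

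For $\kappa\ge1$, we have $\kappa/2+1/8\le\kappa$. We can therefore list $A_\kappa$ level by level. We test all of $G_1\setminus G_0$, then test only the $3^m$ neighbors of each pair just found, and stop at the first empty level. The set $Z_\kappa$ is read off from $A_\kappa$. □

A *dyadic cube of level $j$* is an axis-parallel cube of side $2^{-j}$ with vertices in $G_j$. It may have any dimension between $1$ and $m$. If $j\ge1$, at least one of its vertices has level exactly $j$.

**LEMMA 2.3.** *Let $s>0$ be $\alpha$-semiconcave and let $\kappa\ge1$. Let $v\ge0$ be $\beta$-semiconcave, positive on $G_0$, and zero somewhere in $Y$. Then there are a dyadic cube $Q$ of some level $j\ge0$, with all vertices in $G_0\cup Z_\kappa(s)$, and a node $z\in Q$ of level $j+1$ such that*

$$s(z)>\kappa\delta_z,\qquad v(z)\le\frac{\beta}{4\alpha}\delta_z.$$

*Proof.* Let $v(\bar y)=0$, and let $\Gamma$ be the face containing $\bar y$ in its relative interior. This face has positive dimension, since $v>0$ on $G_0$. By repeated bisection of $\Gamma$, choose dyadic cubes $\Gamma=Q_0\supset Q_1\supset\cdots$ containing $\bar y$.

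The set $G_0\cup Z_\kappa(s)$ is finite and contains the vertices of $Q_0$. So there is a first $j$ for which some vertex $z$ of $Q_{j+1}$ lies outside it. This point is not a vertex of $Q_j$, and hence has level $j+1$. Thus $s(z)>\kappa\delta_z$. By (2.3), $v(z)\le\frac\beta2m4^{-j-1}=\beta\delta_z/(4\alpha)$. Take $Q=Q_j$. □

The next lemma is the main tool of the paper. It says that the nodes selected by one slack function control the violation of any other slack function on all of $Y$.

**LEMMA 2.4.** *Let $s$ and $r$ be $\alpha$-semiconcave, with $s>0$, and let $\kappa\ge1$. If $r\ge0$ on $G_0\cup Z_\kappa(s)$, then $r\ge-s/\kappa$ on $Y$.*

*Proof.* Put $R=\max_Y(-r/s)$. We may assume that $R>0$. Apply Lemma 2.3 to $v=r+Rs$ with $\beta=(1+R)\alpha$. Since $r\ge0$ at the vertices of $Q$, (2.2) gives $r(z)\ge-\alpha m4^{-j}/8=-\delta_z/4$. Consequently,

$$R\kappa\delta_z<Rs(z)=v(z)-r(z)\le\frac{2+R}{4}\delta_z.$$

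Thus $R<2/(4\kappa-1)\le1/\kappa$. □

### 2.3. The size of the smallest certificate.

**THEOREM 2.5.** *For every $x\in F$, we have $\nu(x)\le CN(x)$. If $s_x>0$ on $Y$, then also $N(x)\le5^m\nu(x)$.*

*Proof.* Write $s=s_x$. We begin with the second assertion. Let $Z$ consist of $G_1$ and, for each $z'\in Z_1(s)$, all points of $G_{\ell(z')+1}$ within maximum-norm distance $2^{-\ell(z')}$ of $z'$. Then $|Z|\le5^m\nu(x)$.

Suppose that a $2\alpha$-semiconcave function $r$ equals $s$ on $Z$ and is negative somewhere. Put $R=\max_Y(-r/s)>0$. Apply Lemma 2.3 to $v=r+Rs$ with $\kappa=1$ and $\beta=(2+R)\alpha$. The resulting node $z$ belongs to $Z$, because either $j=0$ or $Q$ has a vertex of level $j$ in $Z_1(s)$. Hence

$$(1+R)\delta_z<(1+R)s(z)=v(z)\le\frac{2+R}{4}\delta_z,$$

which is impossible. So $Z$ certifies $x$.

For the first assertion, let $Z$ be any certificate. For $y_0\in\mathbb R^m$ and $\rho>0$, the function

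$$\min\{s,\ s+\tfrac\alpha2(|\cdot-y_0|^2-\rho^2)\}$$

is $2\alpha$-semiconcave and equals $s$ outside the closed ball $\bar B(y_0,\rho)$. Therefore

$$s(y)<\tfrac\alpha2(\rho^2-|y-y_0|^2)\text{ for some }y\in Y\quad\Longrightarrow\quad Z\cap\bar B(y_0,\rho)\ne\emptyset. \tag{2.5}$$

Fix $(z,j)\in A_1(s)$ and put $h=2^{-j}$. Since $s(z)\le2m\alpha h^2$, (2.5) gives a point $q\in Z$ with $|q-z|\le3mh$. As $z$ is not a corner, there is a coordinate vector $e$ with $z\pm he\in Y$. By (2.1), $s(z\pm he)\le5m\alpha h^2$.

Choose $y\in\{z+he,z-he\}$ with $|y-q|\ge h$, and set

$$\rho=11mh,\qquad y_0=y+\Big(\rho-\frac h2\Big)\frac{y-q}{|y-q|}.$$

Then $\frac\alpha2(\rho^2-|y-y_0|^2)=\frac\alpha2(\rho h-h^2/4)>5m\alpha h^2$. So the ball $\bar B(y_0,\rho)$ contains a point $q'\in Z$. This ball has distance $|y-q|-h/2\ge h/2$ from $q$. Hence

$$h/2\le|q-q'|\le26mh,\qquad|q'-z|\le23mh.$$

We finish with the standard farthest-point ordering. List $Z$ as $q_1,q_2,\ldots$, where each $q_i$ is farthest from its predecessors among the remaining points. Let $\rho_i$ be its distance from them, with $\rho_1=\infty$. The sequence $\rho_i$ is nonincreasing, and every point of $Z$ is at distance less than $h/4$ from the set $\{q_i\mid\rho_i\ge h/4\}$.

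In particular, $q$ and $q'$ are within distance less than $h/4$ of two distinct points of this set. The later of the two, say $q_i$, satisfies

$$h/4\le\rho_i\le27mh,\qquad|q_i-z|\le24mh.$$

Charge the pair $(z,j)$ to $q_i$. For fixed $i$, these inequalities allow at most $1+\log_2(108m)$ values of $j$. For each $j$, they allow at most $(48m+1)^m$ points $z$. Thus $|A_1(s)|\le C|Z|$. Since a certificate is nonempty, $\nu(x)\le C|Z|$. □

**COROLLARY 2.6.** *Suppose that $f$ and all $g(\cdot,y)$ are convex. Then*

$$N_\epsilon\le C\Big(1+\frac{\alpha\Delta}{\sigma\epsilon}\Big)^{m/2}.$$

*Suppose further that there are an optimal solution $x^*$, a finite nonempty set $Y^*\subset Y$, and $\mu>0$ with*

$$s(x^*,y)\ge\mu\operatorname{dist}(y,Y^*)^2\quad\forall y\in Y. \tag{2.6}$$

*Then*

$$N_\epsilon\le C|Y^*|\Big(1+\frac\alpha\mu\Big)^{m/2}\log\Big(2+\frac{\alpha\Delta}{\sigma\epsilon}\Big).$$

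*Proof.* Let $x^*$ be optimal, $\tau=\epsilon/\Delta\le1/2$, and $x=(1-\tau)x^*+\tau x^S$. Then $x$ is $\epsilon$-optimal and $s_x\ge s_{x^*}/2+\tau\sigma$. Pairs in $A_1(x)$ occur only at levels $j$ with $4^j\le2m\alpha/(\tau\sigma)$. Each such level has at most $(2^j+1)^m$ pairs. Under (2.6), it has at most $C|Y^*|(1+\alpha/\mu)^{m/2}$ pairs. Sum over $j$ and apply Theorem 2.5. □

## 3. Numerical method.

We now show that a smooth version of $\nu(x)$ is self-concordant, and we follow its central path. The following assumption holds throughout this section.

**ASSUMPTION 3.1.** *The objective is $f(x)=c^\top x$ with $c\ne0$. Each $g(\cdot,y)$ is a convex polynomial of degree at most two. The constraints $g(x,z)\le0$, $z\in G_0$, are included in the description of $X$. A $\vartheta$-self-concordant barrier $B$ for $X$ is available, with $\vartheta\ge1$ and normalized by $\min B=0$.*

Adding the corner constraints to a given set raises its barrier parameter by at most $2^m$. For example, starting from a Euclidean ball, we can take $\vartheta=1+2^m$. We use the standard properties [14, Chapter 5]

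$$
\begin{gathered}
(DB(x)[h])^2\le\vartheta D^2B(x)[h,h],\qquad DB(x)[x'-x]\le\vartheta,\\
B(\tau x+(1-\tau)x')\le B(x)+\vartheta\log(1/\tau),
\end{gathered} \tag{3.1}
$$

for $x\in\operatorname{int}X$, $x'\in X$, and $0<\tau\le1$. Also, $x\pm h\in X$ whenever $D^2B(x)[h,h]\le1$.

### 3.1. The multilevel barrier.

Let $\mathcal D=\{x\in\operatorname{int}X\mid s_x>0\text{ on }Y\}$. This is an open convex set with closure $F$. Fix $p\ge4m$. For $x\in F$ and a node $z$, put

$$u_z=\frac{s(x,z)}{\delta_z},\qquad w_z=\frac1{1+u_z^p},\qquad\psi_z(x)=\frac1p\log(1+u_z^{-p}),$$

with $\psi_z=\infty$ if $u_z=0$. Define

$$\Psi_p=\sum_z\psi_z,\qquad\Phi_p=B+\Psi_p,\qquad W=\sum_zw_z,$$

where the sums run over all nodes.

**LEMMA 3.2.** *For $x\in F$ and $\kappa\ge1$,*

$$\sum_{z\notin Z_\kappa(x)}u_z^{-p}\le2\cdot3^m\kappa^{-p/2}\nu(x). \tag{3.2}$$

*Moreover,*

$$W(x)\le3^{m+1}\nu(x),\qquad\Psi_p(x)\le3^{m+1}\nu(x),\qquad\nu(x)\le3^m(1+3\Psi_p(x)). \tag{3.3}$$

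*Proof.* By (2.4) and $p\ge4m$, the sum in (3.2) is at most

$$\int_\kappa^\infty pt^{-p-1}|Z_t(x)|\,dt\le3^m\nu(x)\frac{p}{p-2m}\kappa^{2m-p}\le2\cdot3^m\kappa^{-p/2}\nu(x).$$

Taking $\kappa=1$ gives $\sum_z\min\{1,u_z^{-p}\}\le3^{m+1}\nu(x)$, which bounds $W$.

Write $\log_+=\max\{0,\log\}$. We have

$$\log_+(1/u_z)\le\psi_z\le\log_+(1/u_z)+\tfrac1p\min\{1,u_z^{-p}\}.$$

For any $\kappa>0$, a node with $u_z\le\kappa$ occurs in exactly $1+\lfloor\log_4(\kappa/u_z)\rfloor$ pairs of $A_\kappa(x)$. With $\kappa=1$, this gives $\sum_z\log_+(1/u_z)\le(\log4)\nu(x)$, and the bound on $\Psi_p$ follows.

If $u_z\le5/8$, then $1+\log_4(1/u_z)\le3\log(1/u_z)$. Hence $|A_{5/8}(x)|\le3\Psi_p(x)$. The last inequality in (3.3) now follows from (2.4). □

**THEOREM 3.3.** *Under (1.1) and Assumption 3.1, $\Phi_p$ is three times continuously differentiable on $\mathcal D$, has positive definite Hessian, and tends to infinity at the boundary of $\mathcal D$. For all $x\in\mathcal D$ and $h\in\mathbb R^n$:*

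(i) $\ |D^3\Phi_p(x)[h,h,h]|\le12p\,\big(D^2\Phi_p(x)[h,h]\big)^{3/2}$;

(ii) $\ C^{-1}N(x)\le1+\Psi_p(x)\le CN(x)$;

(iii) $\ (D\Phi_p(x)[h])^2\le(\vartheta+W(x))D^2\Phi_p(x)[h,h]$, *where* $W(x)\le CN(x)$.

*Proof.* For $y\in Y$, put

$$a_y=\frac{D_xg(x,y)[h]}{s(x,y)},\qquad b_y=\frac{D_x^2g(x,y)[h,h]}{s(x,y)}\ge0.$$

Since $g$ is quadratic in $x$,

$$s(x\pm h,y)=s(x,y)(1\mp a_y-b_y/2). \tag{3.4}$$

The function $\psi_z$ is the composition of $L\mapsto p^{-1}\log(1+e^{pL})$ with $L=-\log u_z$. The first three derivatives of $L$ along $h$ are $a_z$, $a_z^2+b_z$, and $2a_z^3+3a_zb_z$. Drop the subscript $z$ and write $w'=pw(1-w)$. The chain rule gives

$$
\begin{aligned}
D\psi[h]&=wa,\\
D^2\psi[h,h]&=w'a^2+w(a^2+b),\\
D^3\psi[h,h,h]&=p(1-2w)w'a^3+3w'a(a^2+b)+w(2a^3+3ab).
\end{aligned} \tag{3.5}
$$

Since $0\le w'\le pw$, it follows that

$$|D^3\psi[h,h,h]|\le3(p+1)|a|\,D^2\psi[h,h]. \tag{3.6}$$

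On compact subsets of $\mathcal D$, the quantities $a_y$ and $b_y$ are uniformly bounded for $|h|\le1$, and $w_z=O(4^{-p\ell(z)})$. There are $O(2^{mj})$ nodes of level $j$. So the series for $\Psi_p$ and its first three derivatives converge locally uniformly. Each $\psi_z$ is convex. The Hessian of $B$ is positive definite because $X$ is bounded, so the same holds for $\Phi_p$.

Next, let $x_k\in\mathcal D$ tend to $\bar x\in\partial\mathcal D$. If $\bar x\in\partial X$, then $B(x_k)\to\infty$. Otherwise, $s_{\bar x}$ vanishes at some $\bar y$. This is not a corner: for $z\in G_0$, the concave function $s(\cdot,z)$ is nonnegative on $X$ and positive at $x^S$, hence positive on $\operatorname{int}X$.

Let $\Gamma$ be the face containing $\bar y$ in its relative interior. By (2.3), the point of $G_j\cap\Gamma$ nearest to $\bar y$ gives a pair in $A_1(\bar x)$ for every large $j$. Thus $\nu(\bar x)=\infty$, and $\Psi_p(\bar x)=\infty$ by (3.3). Fatou's lemma gives $\Psi_p(x_k)\to\infty$.

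The essential step is the estimate

$$a_y^2+b_y\le8D^2\Phi_p(x)[h,h]\qquad\forall y\in Y. \tag{3.7}$$

By homogeneity, assume that $D^2\Phi_p(x)[h,h]=1/2$. Then $x\pm h\in X$, so the functions $s_{x\pm h}$ are $\alpha$-semiconcave and nonnegative on $G_0$. For $z\in Z_1(x)$ we have $w_z\ge1/2$, and (3.5) gives $a_z^2+b_z\le1$. Therefore

$$1-|a_z|-b_z/2\ge(1-|a_z|)^2/2\ge0.$$

By (3.4), the functions $s_{x\pm h}$ are also nonnegative on $Z_1(x)$. Lemma 2.4 now yields $s_{x\pm h}\ge-s_x$ on all of $Y$. By (3.4) again, $|a_y|+b_y/2\le2$. Hence $a_y^2+b_y\le2|a_y|+b_y\le4$, which proves (3.7).

For arbitrary $h$, put $\rho=(D^2\Phi_p(x)[h,h])^{1/2}$. By (3.7), $|a_z|\le3\rho$ for every node. Summing (3.6) and using the self-concordance of $B$, we obtain

$$|D^3\Phi_p(x)[h,h,h]|\le2\rho\,D^2B(x)[h,h]+9(p+1)\rho\,D^2\Psi_p(x)[h,h]\le12p\rho^3.$$

This is (i). Part (ii) follows from (3.3) and Theorem 2.5. Part (iii) follows from (3.1), (3.5), and the Cauchy–Schwarz inequality, with $W$ bounded by (3.3) and Theorem 2.5. □

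### 3.2. Path-following algorithm.

Put $M=6p$ and $\Theta=M^2\Phi_p\ge0$. By Theorem 3.3, $\Theta$ is standard self-concordant. Let $\|h\|_x=(D^2\Theta(x)[h,h])^{1/2}$, with dual norm $\|\cdot\|_x^*$.

We recall the following facts from [14, Chapter 5] and [15]. If $\rho=\|d\|_x<1$, then $x+d\in\mathcal D$ and

$$
\begin{gathered}
(1-\rho)\|h\|_x\le\|h\|_{x+d}\le\frac{\|h\|_x}{1-\rho},\\
\Theta(x+d)\le\Theta(x)+\nabla\Theta(x)^\top d+\frac{\rho^2}{2(1-\rho)},\\
\|\nabla\Theta(x+d)-\nabla\Theta(x)-\nabla^2\Theta(x)d\|_x^*\le\frac{\rho^2}{1-\rho}.
\end{gathered} \tag{3.8}
$$

For $t\ge0$, let $x(t)$ be the unique minimizer of $tf+\Theta$. Put $\lambda(x,t)=\|tc+\nabla\Theta(x)\|_x^*$. If $\lambda(x,t)<1$, then

$$\|x(t)-x\|_x\le\frac{\lambda(x,t)}{1-\lambda(x,t)}. \tag{3.9}$$

If $\|d\|_x<1$, then (3.4), (3.7), and $M\ge24$ give $s_{x+d}\ge\frac47s_x$. By (2.4),

$$\nu(x+d)\le3^m\nu(x). \tag{3.10}$$

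The algorithm uses finite sums only. To *sample* an index $z$ means to evaluate $g(\cdot,z)$ and its first two derivatives at the current point. Given $x\in\mathcal D$, we first list $A_1(x)$. We then set

$$\kappa(x)=\big(3600\cdot3^mp\,\nu(x)\big)^{2/p}$$

and list $Z=Z_{\kappa(x)}(x)$. Holding $Z$ fixed, let $q(x)$ and $H(x)$ be the gradient and Hessian at $x$ of $M^2(B+\sum_{z\in Z}\psi_z)$.

**LEMMA 3.4.** *Computing $q(x)$ and $H(x)$ requires at most $C\nu(x)^{1+4m/p}$ samples, and*

$$\|q(x)-\nabla\Theta(x)\|_x^*\le0.01,\qquad0.99\,\nabla^2\Theta(x)\preceq H(x)\preceq\nabla^2\Theta(x). \tag{3.11}$$

*Proof.* By Lemma 2.2, the number of samples is at most $C\kappa(x)^{2m}\nu(x)$. This is at most $C\nu(x)^{1+4m/p}$, because $p^{4m/p}\le4m$.

By (3.2), the omitted weight $\omega=\sum_{z\notin Z}w_z$ is at most $1/(1800p)$. By (3.7), we have $a_z^2+b_z\le8\|h\|_x^2/M^2$. Formula (3.5) then bounds the omitted first derivative by $3M\omega\|h\|_x\le0.01\|h\|_x$. The omitted second derivative is nonnegative and at most $8(p+1)\omega\|h\|_x^2\le0.01\|h\|_x^2$. □

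---

**ALGORITHM 1. MULTILEVEL PATH-FOLLOWING ALGORITHM.**

1: Set $x=x^S$. While $\tilde\lambda=(q(x)^\top H(x)^{-1}q(x))^{1/2}>0.09$, replace $x$ by $x-H(x)^{-1}q(x)/(20\tilde\lambda)$. Then set $x_0=x$, $t_0=0$, and $k=0$.

2: Terminate if

$$2M^2\big(\vartheta+3^{2m+1}\nu(x_k)\big)\le\epsilon t_k. \tag{3.12}$$

3: With $q=q(x_k)$ and $H=H(x_k)$, set

$$t_{k+1}=t_k+\frac{0.1}{(c^\top H^{-1}c)^{1/2}},\qquad x_{k+1}=x_k-H^{-1}(t_{k+1}c+q).$$

4: Set $k=k+1$ and go to step 2.

---

The nodes are selected afresh at every point, so no old node needs to be retained. A Newton step costs $O(n^2)$ arithmetic operations per sample, one evaluation of the derivatives of $B$, and one factorization of an $n\times n$ matrix.

### 3.3. Convergence analysis.

Put

$$\Lambda_0=N(x^S)+B(x^S),\qquad\Lambda=N_\epsilon+\vartheta\log(\Delta/\epsilon)+B(x^S).$$

**LEMMA 3.5.** *All iterates of Algorithm 1 belong to $\mathcal D$. Moreover:*

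(i) *Step 1 takes at most $Cp^2\Lambda_0$ Newton steps, and $\nu(x)\le C\Lambda_0$ throughout step 1.*

(ii) *For every $k$, $\lambda(x_k,t_k)\le0.1$. If step 3 is executed, then $\|x_{k+1}-x_k\|_{x_k}<1$ and $\lambda(x_k,t)\le0.2$ for $t\in[t_k,t_{k+1}]$.*

(iii) *If (3.12) holds, then $f(x_k)\le f^*+\epsilon$.*

*Proof.* (i) Let $e=-H^{-1}q/\tilde\lambda$. By (3.11), $\|e\|_x\le1.01$ and $\nabla\Theta(x)^\top e\le-\tilde\lambda+0.0101$. By (3.8), the step $e/20$ stays in $\mathcal D$ and decreases $\Theta$ by at least

$$\frac{0.0799}{20}-\frac{0.0505^2}{2(1-0.0505)}>\frac1{400}.$$

We have $\Theta\ge0$ and $\Phi_p(x^S)\le C\Lambda_0$. This bounds the number of steps. Since $\Phi_p$ decreases, (3.3) bounds $\nu$.

(ii) On leaving step 1, $\lambda(x_0,0)\le\tilde\lambda+0.01\le0.1$. Suppose that $\lambda(x_k,t_k)\le0.1$. By (3.11), $(t_{k+1}-t_k)\|c\|_{x_k}^*\le0.1$. So $\lambda(x_k,t)\le0.2$ on $[t_k,t_{k+1}]$.

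The step $d=x_{k+1}-x_k$ has norm $\rho\le0.21/0.99<0.213$. Also,

$$t_{k+1}c+\nabla\Theta(x_k)+\nabla^2\Theta(x_k)d=(\nabla\Theta(x_k)-q)+(\nabla^2\Theta(x_k)-H)d.$$

By (3.8) and (3.11), $x_{k+1}\in\mathcal D$ and

$$\lambda(x_{k+1},t_{k+1})\le\frac1{1-\rho}\Big(0.01(1+\rho)+\frac{\rho^2}{1-\rho}\Big)<0.1.$$

(iii) Write $t=t_k>0$ and $\bar x=x(t)$, and let $x^*$ be optimal. By convexity and feasibility of $x^*$,

$$D_xg(\bar x,z)[x^*-\bar x]\le g(x^*,z)-g(\bar x,z)\le s(\bar x,z).$$

Hence (3.1) and (3.5) give

$$t(f(\bar x)-f^*)=\nabla\Theta(\bar x)^\top(x^*-\bar x)\le M^2(\vartheta+W(\bar x)).$$

Theorem 3.3(iii) gives $t\|c\|_{\bar x}^*\le M(\vartheta+W(\bar x))^{1/2}$. By (3.9) and (3.8), we have $\|x_k-\bar x\|_{x_k}\le1/9$ and $\|x_k-\bar x\|_{\bar x}\le1/8$. Therefore

$$t(f(x_k)-f^*)\le2M^2(\vartheta+W(\bar x)).$$

Finally, $W(\bar x)\le3^{2m+1}\nu(x_k)$ by (3.3) and (3.10). □

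We can now prove the main result. The reason behind it is that $x(t)$ minimizes $\Phi_p$ among all points with objective value at most $f(x(t))$. By Theorem 3.3(ii), the central path therefore passes through points that are cheap to certify. The Cauchy–Schwarz argument at the end of the proof follows an idea of Dvurechensky and Nesterov [5] for self-concordant functions without a barrier parameter.

**THEOREM 3.6.** *Suppose that (1.1) and Assumption 3.1 hold, and let $p\ge4m$. Then Algorithm 1 has only strictly feasible iterates and terminates at a point with objective value at most $f^*+\epsilon$. After at most $Cp^2\Lambda_0$ centering steps, it takes at most*

$$Cp\sqrt{\Lambda\log(p\Lambda\Delta/\epsilon)}$$

*Newton steps. We have $\nu(x_k)\le C\Lambda$ for all $k$, so each of these steps samples at most $C\Lambda^{1+4m/p}$ indices.*

*Proof.* Let $x^*$ be optimal, and let $\hat x$ be an $\epsilon$-optimal feasible point with $N(\hat x)=N_\epsilon$. Set

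$$\beta=\frac{81^{-m}}{72},\qquad\tau=\frac{\beta\epsilon}\Delta,\qquad\tilde x=(1-\beta-\tau)x^*+\beta\hat x+\tau x^S.$$

Then $\tilde x\in\mathcal D$, $f(\tilde x)\le f^*+2\beta\epsilon$, and $s_{\tilde x}\ge\beta s_{\hat x}$. By (2.4) and Theorem 2.5,

$$\nu(\tilde x)\le\nu_{1/\beta}(\hat x)\le CN_\epsilon.$$

By (3.1), $B(\tilde x)\le B(x^S)+\vartheta\log(1/\tau)$. Hence $\Phi_p(\tilde x)\le C\Lambda$. Comparing the minimizer $x(t)$ with $\tilde x$ gives

$$\Phi_p(x(t))\le C\Lambda+2\beta\epsilon t/M^2\qquad\forall t\ge0. \tag{3.13}$$

Since $\|x_k-x(t_k)\|_{x(t_k)}\le1/8$, inequalities (3.10), (3.3), and (3.13) imply

$$\nu(x_k)\le9^m\big(1+3\Phi_p(x(t_k))\big)\le C\Lambda+6\cdot9^m\beta\epsilon t_k/M^2. \tag{3.14}$$

By the choice of $\beta$, the left-hand side of (3.12) is at most $C_1M^2\Lambda+\epsilon t_k/2$, where $C_1$ depends only on $m$. Thus the algorithm stops whenever

$$t_k\ge\bar t:=2C_1M^2\Lambda/\epsilon.$$

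At each iterate where it does not stop, (3.13) and (3.14) give $\Phi_p(x(t_k))\le C\Lambda$ and $\nu(x_k)\le C\Lambda$. The bound on $\nu$ extends to the terminal iterate by (3.10). Lemma 3.4 then bounds the number of samples.

It remains to count the steps. Let $K\ge2$ be an index at which the algorithm does not stop. For $1\le k<K$, put $\eta_k=(t_{k+1}-t_k)/t_k$. Differentiating $tc+\nabla\Theta(x(t))=0$ gives

$$\frac d{dt}\Theta(x(t))=t\big(\|c\|_{x(t)}^*\big)^2.$$

For $t\in[t_k,t_{k+1}]$, Lemma 3.5(ii) and (3.9) give $\|x(t)-x_k\|_{x_k}\le1/4$. By (3.8) and (3.11),

$$\|c\|_{x(t)}^*\ge\frac34\|c\|_{x_k}^*\ge\frac{0.074}{t_{k+1}-t_k}.$$

Integrating, we obtain $\Theta(x(t_{k+1}))-\Theta(x(t_k))\ge1/(200\eta_k)$. Therefore

$$\sum_{k=1}^{K-1}\frac1{\eta_k}\le200\,\Theta(x(t_K))\le Cp^2\Lambda. \tag{3.15}$$

The unit ball of $\|\cdot\|_{x_0}$ centered at $x_0$ lies in $X$, so $\|c\|_{x_0}^*\le\Delta/2$. Hence $t_1\ge1/(10\Delta)$, and

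$$T:=\sum_{k=1}^{K-1}\log(1+\eta_k)=\log\frac{t_K}{t_1}\le\log(10\Delta\bar t)\le C\log(p\Lambda\Delta/\epsilon).$$

Since $1/\log(1+\eta)\le1+1/\eta$, the Cauchy–Schwarz inequality and (3.15) yield

$$(K-1)^2\le T(K-1+Cp^2\Lambda).$$

Thus $K-1\le T+Cp\sqrt{\Lambda T}$. The definition of $\Lambda$ gives $T\le Cp^2\Lambda$, so the second term dominates up to a constant. This proves termination and the stated bound. Feasibility, accuracy, and the centering bound follow from Lemma 3.5. □

The exponent $1+4m/p$ can be reduced to one without knowing $N_\epsilon$.

**COROLLARY 3.7.** *Under the assumptions of Theorem 3.6, run Algorithm 1 with $p=4m,8m,16m,\ldots$, abandoning a run as soon as an iterate has $\nu(x)>2^p$. Put $\bar\Lambda=\Lambda+\Lambda_0$. This procedure returns a feasible $\epsilon$-optimal point after at most*

$$C\Lambda_0\log^2\bar\Lambda+C\log\bar\Lambda\,\sqrt{\Lambda\log(\bar\Lambda\Delta/\epsilon)}$$

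*Newton steps. Each centering step samples at most $C\Lambda_0$ indices, and every other step samples at most $C\Lambda$ indices.*

*Proof.* In every run, $\nu(x)\le C\bar\Lambda$. Hence the last value of $p$ is at most $C\log\bar\Lambda$. Summing the bounds of Theorem 3.6 over the geometric sequence of values of $p$ gives the number of steps. Whenever a step is taken, $\nu(x)^{4m/p}\le16^m$, so Lemma 3.4 bounds the number of samples by $C\nu(x)$. □

Combining Theorem 3.6 with Corollary 2.6 gives explicit rates.

**COROLLARY 3.8.** *Under the assumptions of Theorem 3.6, fix the problem and $p$, and let $\epsilon\to0$. Then Algorithm 1 takes $O(\epsilon^{-m/4}\sqrt{\log(1/\epsilon)})$ Newton steps. If (2.6) holds, it takes*

$$O\Big(\sqrt{|Y^*|(1+\alpha/\mu)^{m/2}+\vartheta}\ \log(1/\epsilon)\Big)$$

*Newton steps, each sampling $O(\log^{1+4m/p}(1/\epsilon))$ indices.*

For bounded $\alpha/\mu$, the second step count has the same form as the classical bound for a finite program with $|Y^*|$ constraints in addition to $X$. The algorithm does not need to know $Y^*$, $\mu$, or whether (2.6) holds.

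## 4. Generalizations and remarks.

Lemma 2.4 requires no differentiability or convexity in $x$. We use it here to answer the question of [23] about dropping nodes, first for convex problems and then for nonconvex ones. Finite convex subproblems are assumed to be solved exactly.

### 4.1. General convex constraints.

Suppose that $f$ and all $g(\cdot,y)$ are convex, and include the corner constraints in $X$. In place of $\Psi_p$, we use the total relative violation of the margins at all levels,

$$E(x)=\sum_{j\ge1}\ \sum_{z\in G_j\setminus G_0}\max\{0,\,1+g(x,z)/\delta_j\}.$$

This function is convex. For $x\in F$, it satisfies $\frac38|A_{5/8}(x)|\le E(x)\le\nu(x)$. By (2.4),

$$\nu(x)\le3^m(1+3E(x)). \tag{4.1}$$

The following algorithm minimizes $E$ over a contracted outer approximation of $F$. Minimization over contracted domains is also the basis of the contracting-point methods of [4].

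---

**ALGORITHM 2. FEASIBLE EXCHANGE ALGORITHM.**

1: Choose $\kappa\ge10$. Set $\theta=1-2/\kappa$, $x_0=x^S$, and $k=0$.

2: List $A_\kappa(x_k)$ and put $P_k=\{v\in X\mid g(v,z)\le0\ \forall z\in Z_\kappa(x_k)\}$. Compute $l_k=\min_{P_k}f$ and $e_k=f(x_k)-l_k$. Terminate if $e_k\le\epsilon$.

3: Among all $v\in P_k$ with $f(v)\le l_k+3e_k/\kappa$, find $v_k$ minimizing

$$\sum_{(z,j)\in A_\kappa(x_k)}\max\{0,\,1+g(x_k+\theta(v-x_k),z)/\delta_j\}.$$

4: Set $x_{k+1}=x_k+\theta(v_k-x_k)$ and $k=k+1$. Go to step 2.

---

If $f$ and $g$ are affine in $x$ and $X$ is a polytope, both subproblems are linear programs.

**THEOREM 4.1.** *Suppose that (1.1) holds and that $f$ and all $g(\cdot,y)$ are convex. Then all iterates of Algorithm 2 are strictly feasible, and*

$$f(x_{k+1})-f^*\le\frac5\kappa\,(f(x_k)-f^*).$$

*The algorithm terminates at an $\epsilon$-optimal point with $k\le\lceil\log(2\Delta/\epsilon)/\log(\kappa/5)\rceil$. At iteration $k$, the number of indices examined and the number of terms and nodal constraints in its subproblems are at most*

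$$C\kappa^{4m}\big(N_\epsilon+5^{-k}N(x^S)\big).$$

*Proof.* Suppose that $s_{x_k}>0$. For $v\in P_k$, Lemma 2.4 and concavity of the slack in $x$ give

$$s_{x_k+\theta(v-x_k)}\ge(1-\theta-\theta/\kappa)s_{x_k}\ge s_{x_k}/\kappa. \tag{4.2}$$

This proves strict feasibility. It also shows that pairs outside $A_\kappa(x_k)$ contribute nothing to $E(x_k+\theta(v-x_k))$. So the objective in step 3 equals this value of $E$.

Since $F\subseteq P_k$, we have $l_k\le f^*$, and the stopping test is valid. Applying (4.2) to a minimizer of $f$ on $P_k$ gives

$$f^*\le l_k+2e_k/\kappa. \tag{4.3}$$

With $\gamma_k=f(x_k)-f^*$, this says that $\theta e_k\le\gamma_k$. Therefore

$$\gamma_{k+1}\le(1-\theta)\gamma_k+3\theta e_k/\kappa\le5\gamma_k/\kappa.$$

It follows that $e_k\le2(5/\kappa)^k\Delta$, which bounds the number of iterations.

Let $x^*$ and $\hat x$ be as in the proof of Theorem 3.6, and put $\hat v=x^*+(\hat x-x^*)/\kappa$. Then $\hat v\in F$ and $f(\hat v)\le f^*+\epsilon/\kappa$. By (4.3), $\hat v$ is admissible in step 3 whenever $e_k>\epsilon$. Moreover, $s_{\hat v}\ge s_{\hat x}/\kappa$, so

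$$E(\hat v)\le\nu_\kappa(\hat x)\le C\kappa^{2m}N_\epsilon.$$

By minimality of $v_k$ and convexity of $E$,

$$E(x_{k+1})\le\frac2\kappa E(x_k)+C\kappa^{2m}N_\epsilon.$$

Thus $E(x_k)\le5^{-k}E(x^S)+C\kappa^{2m}N_\epsilon$, and $E(x^S)\le CN(x^S)$ by Theorem 2.5. The bound on the number of indices follows from (4.1) and Lemma 2.2. □

### 4.2. Nonconvex problems.

Now drop convexity in $x$, and do not include the corner constraints in $X$. Assume (1.1), and assume that $f$ and all $g(\cdot,y)$ have $L$-Lipschitz gradients on $X$. Given a strictly feasible $x$, put $Z=G_0\cup Z_1(x)$ and solve the convex problem

$$
\begin{aligned}
\tau(x)=\max_{v\in X,\ \tau}\quad&\tau\\
\text{s.t.}\quad&f(v)-f(x)+L|v-x|^2+\tau\le0,\\
&g(v,z)+L|v-x|^2+\tau\le0\quad\forall z\in Z.
\end{aligned} \tag{4.4}
$$

Given $\eta>0$, stop if $\tau(x)\le\eta$. Otherwise, replace $x$ by $(x+v)/2$, where $v$ solves (4.4). This is a method of centers in the spirit of [17], with its index set chosen by Lemma 2.4.

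**PROPOSITION 4.2.** *Under the assumptions of this subsection, the method started at $x^S$ has only strictly feasible iterates and makes at most $2\Delta/\eta$ updates. The subproblem at $x$ has at most $CN(x)$ constraints besides $v\in X$. The final point is an approximate Fritz John point: there are nonnegative weights $\lambda_0$ and $\lambda_z$, $z\in Z$, with sum one, such that*

$$\sum_{z\in Z}\lambda_zs(x,z)\le\eta,\qquad\zeta^\top(v-x)+\tfrac{3L}2|v-x|^2\ge-\eta\quad\forall v\in X,$$

*where $\zeta=\lambda_0\nabla f(x)+\sum_z\lambda_z\nabla_xg(x,z)$. In particular, $|\zeta|^2\le6L\eta$ if $x-\zeta/(3L)\in X$.*

*Proof.* Let $(v,\tau)$ solve (4.4). The function $r=s_v-L|v-x|^2-\tau$ is $\alpha$-semiconcave and nonnegative on $Z$. By Lemma 2.4, $r+s_x\ge0$. The functions $g(\cdot,y)+L|\cdot-x|^2$ and $f+L|\cdot-x|^2$ are convex. Hence $x^+=(x+v)/2$ satisfies

$$g(x^+,y)\le-\tfrac12(s_x(y)+r(y)+\tau)\le-\tau/2,\qquad f(x^+)\le f(x)-\tau/2.$$

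This proves feasibility and the iteration bound. Theorem 2.5 bounds $|Z|$.

At termination, the minimax theorem gives weights such that

$$\lambda_0(f(v)-f(x))+\sum_z\lambda_zg(v,z)+L|v-x|^2\ge-\eta\quad\forall v\in X.$$

Taking $v=x$ gives the first inequality. The quadratic upper bounds for $f$ and $g(\cdot,z)$, together with $g(x,z)\le0$, give the second. The last assertion follows by taking $v=x-\zeta/(3L)$. □

In this case the size of each subproblem is controlled by the current point only. We do not claim a bound in terms of $N_\epsilon$.

### 4.3. Remarks and comparison with existing methods.

The constant $2\alpha$ in Definition 2.1 cannot be replaced by $\alpha$. Take $m=1$ and $s(x,y)=x+\frac\alpha2(y-\frac12)^2$. If an $\alpha$-semiconcave function $r$ agrees with $s_x$ at $0$ and $1$, then $r-s_x$ is concave and hence nonnegative. Two indices would then certify every $x\ge0$. Every barrier, however, tends to infinity as $x\downarrow0$, so none could satisfy Theorem 3.3(ii).

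The method of [23] preserves feasibility through nested inner approximations. For this reason it uses trisection and keeps all its nodes. Lemma 2.4 makes nesting unnecessary, since the nodes selected at the current point already determine a safe region for the next step.

For linear problems, one can also apply the method of [11] to a uniform safe grid. It takes $\tilde O(\sqrt n)$ steps, which can be fewer than Algorithm 1 takes when $N_\epsilon$ is much larger than $n$. It must, however, process a grid of order $\epsilon^{-m/2}$ points. Under (2.6), Algorithm 1 samples only a polylogarithmic number of indices in total.

## 5. Conclusions and future work.

Under a one-sided curvature bound, the number of indices needed to certify feasibility is comparable to a convex function of the decision variable whenever the constraints are convex. For linear and convex quadratic constraints, this function can be chosen so that its sum with a barrier for $X$ is self-concordant. Following the resulting central path selects the discretization and solves the problem at the same time. Both the number of Newton steps and the work per step are bounded in terms of the smallest certificate of an $\epsilon$-optimal point.

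The constants grow at least exponentially with $m$ and have not been optimized. The analysis assumes exact arithmetic, and no numerical experiments are reported. It remains open whether the logarithmic loss in Corollary 3.7 can be removed. It would also be useful to extend the barrier to curvature bounds that vary over $Y$ and to index sets that depend on $x$.
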